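# Truncated Linear Regression with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In truncated linear regression, a pair $(A_i,y_i)$ with $y_i=A_i^Tx^*+\eta_i$ is recorded only when $y_i$ falls in a set $S\subseteq\mathbb R$. Existing polynomial-time algorithms for the high-dimensional problem rely on the noise being Gaussian. We show that no parametric model of the noise is needed. When $S$ is a half-line, we recover a $k$-sparse $x^*\in\mathbb R^n$ from $m$ samples in polynomial time, with the optimal error $O(\sqrt{k\log(en/k)/m})$. The design may be any unknown non-degenerate sub-Gaussian distribution. The noise may be any unknown distribution whose upper tail is lighter than exponential or heavier than exponential, with no symmetry, unimodality or smoothness. For an arbitrary set $S$ we obtain the same rate under unknown strictly log-concave noise. If the design is Gaussian and the signal is bounded away from zero, we obtain it for an arbitrary set under *every* noise distribution. Finally, we show that the remaining restrictions cannot simply be dropped: without them the problem is as hard as worst-case lattice problems, even on instances where the noise distribution is known and polynomially many samples suffice.

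## 1 Introduction

In ordinary linear regression we observe pairs $(A_i,y_i)$ with $y_i=A_i^Tx^*+\eta_i$, and the shape of the noise hardly matters. For a well-behaved design, least squares estimates $x^*\in\mathbb R^n$ from $m$ samples with error $O(\sqrt{n/m})$. If $x^*$ is $k$-sparse, $\ell_1$-regularization improves this to $O(\sqrt{(k\log n)/m})$. Neither method needs to know the distribution of $\eta_i$.

The situation changes under *truncation*, where a pair is lost whenever $y_i$ lies outside a set $S$. The standard remedy, going back to Tobin [24] and Hausman and Wise [11], is to assume Gaussian noise and maximize the truncated likelihood. Daskalakis, Gouleakis, Tzamos and Zampetakis [8] showed how to do this in polynomial time. Daskalakis, Rohatgi and Zampetakis [9] then obtained the rate $O(\sqrt{(k\log n)/m})$ for sparse $x^*$ under a Gaussian design. Later work allows an unknown noise variance [10] or an unknown set $S$ [15, 18, 25]; see also [19] for selection bias in exponential family models. For the linear model, all of these results keep the Gaussian noise.

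That assumption is not harmless. Under truncation, the Gaussian likelihood generally gives an inconsistent estimate when the noise is not Gaussian [1]. For this reason, statisticians and econometricians have spent four decades on estimators that leave the noise distribution unspecified [2, 6, 7, 12, 14, 16, 20, 27]. Their guarantees are asymptotic, with the dimension fixed. The estimators are typically global optima of non-convex criteria, or roots of non-monotone equations that must be sought near $x^*$. The estimator of [14] avoids this, but needs a special covariate with large support and an estimate of its conditional density. We know of no earlier polynomial-time algorithm with optimal finite-sample error for this problem, even for a half-line and without sparsity.

**Our contribution.** We give polynomial-time algorithms with the optimal error $O(\sqrt{k\log(en/k)/m})$, valid as soon as $m\ge Ck\log(en/k)$, in three settings. The noise distribution is unknown in all three, and the design distribution is unknown in the first two.

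| | Set $S$ | Design | Noise |
|---|---|---|---|
| Theorem 3.1 | half-line | sub-Gaussian | any law with upper tail lighter or heavier than exponential |
| Theorem 3.2 | arbitrary | sub-Gaussian, bounded marginal densities | smooth, strictly log-concave |
| Theorem 3.3 | arbitrary | $N(0,I)$ | any law, provided $\lVert x^*\rVert_2=\Omega(1)$ |

The first row is the classical truncated regression model, and it is our main result. It includes all sub-Gaussian noise, as well as Student, Cauchy and log-normal noise. The second row contains the setting of [9]. Theorem 3.4 shows that the restrictions in the table cannot simply be dropped.

### 1.1 Overview of proofs and techniques

The method of [9] starts from a biased estimate and improves it by stochastic gradient descent on the likelihood. We keep this two-stage outline, but we have no likelihood. In its place we use an idea of Bhattacharya, Chernoff and Yang [2] and Honoré and Powell [12]. At $x^*$, the residuals of two samples are exchangeable, given that both samples would survive the exchange. Every antisymmetric function of the two residuals therefore gives an unbiased estimating equation. For log-concave noise this equation points towards $x^*$. For general noise it may point away from $x^*$, and it may have other roots. Our proof has the following parts.

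1. **Convergence without an objective.** It suffices to have a stochastic vector field whose mean points towards $x^*$. We follow it with hard thresholding and geometrically growing batches.

2. **Light tails.** Truncation from below changes $\mathbb E[e^{\lambda\eta}]$ by a bounded factor, whereas shifting the response by $t$ changes it by $e^{\lambda t}$. So a convex exponential loss has bias $O(1/\lambda)$, whatever the shape of the noise. This brings us close to $x^*$. There we show that exponentially weighted pairwise comparisons point towards $x^*$.

3. **Heavy tails.** Very large responses now occur at almost the same rate for all covariates. They serve as a nearly untruncated sample of the design. Comparing ordinary samples with them gives a field that points towards $x^*$ from any constant distance.

4. **Arbitrary sets.** For log-concave noise, a Cauchy–Schwarz argument shows that a constant fraction of pairs can be exchanged, however irregular $S$ is. For a Gaussian design, the response has an analytic density. We use this to imitate untruncated moments by weights supported on $S$.

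5. **Hardness.** Truncation can erase everything about $A_i^Tx^*$ except its value modulo a small period. What remains is the Continuous LWE problem.

## 2 The truncated regression model with unknown noise

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. For a vector $v$, let $\mathcal H_s(v)$ keep the $s$ entries of largest magnitude and set the rest to zero, and let $\|v\|_{(s)}=\|\mathcal H_s(v)\|$. A random vector $V$ is *$L$-sub-Gaussian* if $\mathbb E\exp((v^TV)^2/L^2)\le2$ for all unit vectors $v$. The letters $Z,Z'$ denote independent standard normal variables.

### 2.1 Model

Let $x^*\in\mathbb R^n$ have at most $k$ non-zero entries, where $1\le k\le n$. No upper bound on $\|x^*\|$ is assumed. Let $S\subseteq\mathbb R$ be measurable. Each of the $m$ samples $(A_i,y_i)$ is generated independently as follows.

1. Draw $a\in\mathbb R^n$ from the design distribution $\mathcal D$, and independently draw the noise $\eta$.
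2. Set $y=a^Tx^*+\eta$.
3. Output $(a,y)$ if $y\in S$, and otherwise return to step 1.

The noise need not be centered, so it absorbs any intercept. We write $\mathbb E$ and $\Pr$ for the law before truncation, and $\mathbb E_S$, $\Pr_S$ and $\operatorname{Var}_S$ for the law of the observed samples. Put $p=\Pr[y\in S]$ and $\bar G(u)=\Pr[\eta>u]$.

**Assumption 1 (Survival probability).** $p\ge\alpha$ for some $\alpha>0$.

**Assumption 2 (Non-degenerate design).** For some $K\ge1$, the distribution $\mathcal D$ is $K$-sub-Gaussian and $\operatorname{Var}_S(a^Tv)\ge1/K^2$ for all unit vectors $v$.

**Assumption 3 (Noise scale).** $\Pr[|\eta|>u]\le T(u)$ for a non-increasing function $T$ that tends to zero.

Assumption 3 only fixes a scale, since every distribution satisfies it for some $T$. Two of our theorems involve a second non-increasing function $\omega$.

A *constant* is a quantity depending only on $\alpha,K,T$ and $\omega$. The letters $c,C$ denote positive constants that may change from line to line. The algorithms are given $k$, these bounds, and a membership oracle for $S$. We often use that $\mathbb E_SX\le\mathbb EX/\alpha$ for $X\ge0$. In particular, the observed covariates are $C$-sub-Gaussian.

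## 3 Optimal recovery in polynomial time

For $\beta\in(0,1/2)$, set
$$k_\beta=k\log(en/k)+\log(1/\beta).$$
We say that an algorithm achieves *optimal recovery* if, given $\beta$ and $m\ge Ck_\beta$ samples, it runs in time $\operatorname{poly}(m,n)$ and outputs $\hat x$ satisfying
$$\|\hat x-x^*\|\le C\sqrt{k_\beta/m}\qquad\text{with probability at least }1-\beta. \tag{1}$$
The rate $\sqrt{k\log(en/k)/m}$ cannot be improved even with Gaussian noise and no truncation [21]. As in [9], we suppress questions of bit precision.

### 3.1 One-sided truncation

**Theorem 3.1.** *Let $S\supseteq[\tau,\infty)$ for a known $\tau$. Suppose that Assumptions 1–3 hold with $[\tau+1/K,\infty)$ in place of $S$. Suppose also that one of the following holds.*

- **(L)** *$\bar G(u)\le\omega(u)$ for $u\ge0$, where $\sup_{u\ge0}e^{\lambda u}\omega(u)<\infty$ for every $\lambda>0$.*
- **(H)** *$\bar G(u)\ge\omega(u)$ for $u\ge0$, where $\sup_{u\ge0}e^{\lambda u}\omega(u)=\infty$ for every $\lambda>0$.*

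*In each case there is an algorithm that achieves optimal recovery.*

Taking $\omega=\bar G$ shows that the theorem covers every noise distribution for which $\mathbb Ee^{\lambda\eta}$ is finite for all $\lambda>0$ or for no $\lambda>0$. Taking $T(u)=\omega(u)=2e^{-u^2/K^2}$ gives one algorithm, with one constant, for all $K$-sub-Gaussian noise. Both the noise and the design may be discrete.

Exponential tails are a real exception. If $S=[\tau,\infty)$, the noise is standard exponential, and $a^Tx^*\le\tau$ always, then the observed $y-\tau$ is standard exponential and independent of $a$.

The margin $1/K$ excludes responses that pile up at the threshold. It costs nothing when the noise has a bounded density. In that case $\Pr[\tau\le y<\tau+1/K]=O(1/K)$, so the assumptions pass from $[\tau,\infty)$ to $[\tau+1/K,\infty)$ after enlarging $K$ and halving $\alpha$. Truncation from above is handled by negating $y$.

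### 3.2 Arbitrary truncation sets

**Theorem 3.2.** *Let $S$ be any measurable set, and suppose that Assumptions 1–3 hold. Suppose that $a^Tv$ has density at most $K$ for every unit vector $v$. Suppose that the noise has a $C^2$ density $g\le K$ satisfying*
$$\min\{g(u),\,(-\log g)''(u)\}\ge\omega(|u|)>0\qquad\text{for all }u\in\mathbb R.$$
*Then there is an algorithm that achieves optimal recovery.*

This includes Gaussian, logistic and Gumbel noise with unknown parameters in a compact range. The algorithm is not told which family is present.

**Theorem 3.3.** *Let $S$ be any measurable set and let $\mathcal D=N(0,I)$. Suppose that Assumptions 1 and 3 hold and that $\|x^*\|\ge1/K$. Then there is an algorithm that achieves optimal recovery.*

The constants in these three theorems can be very large, and we do not claim that they are polynomial in $1/\alpha$. Those in Theorem 3.3 come partly from a compactness argument. The exponent of the running time is absolute.

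### 3.3 Computational hardness

We use the following case of *Continuous LWE* (CLWE). One receives samples $(a,z)$ with $a\sim N(0,I_n)$ and $z\in[0,1)$. The task is to decide whether $z$ is uniform and independent of $a$, or
$$z=\sqrt n\,a^Tw+Z/10 \pmod 1$$
for a hidden unit vector $w$.

Bruna, Regev, Song and Tang [4] give a polynomial-time quantum reduction from worst-case GapSVP and SIVP, with polynomial approximation factors, to CLWE. In their normalization it applies whenever the noise width lies in $(0,1)$, the frequency is at least $2\sqrt n$, and the ratio of frequency to width is polynomially bounded. Our case has width $\sqrt{2\pi}/10$ and frequency $\sqrt{2\pi n}$.

**Theorem 3.4.** *There are three families of instances, with $k$ equal to the dimension, of the following kinds:*

- *(a) $S=[0,\infty)$, the design is Gaussian with identity covariance and unknown mean, and the noise is sub-exponential;*
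- *(b) $S=[0,1]$, the design is $N(0,I)$, and the noise is bounded;*
- *(c) $S=[0,1]$, the design is $\mathrm{Unif}[-1,1]\times N(0,I)$, the noise is bounded, and $\|x^*\|\ge1$.*

*In each family the noise distribution is known, Assumptions 1–3 hold with absolute constants, and $\operatorname{poly}(n)$ samples suffice to estimate $x^*$ within $1/n$. However, a $\operatorname{poly}(n)$-time algorithm that does so with probability $2/3$ would solve CLWE in polynomial time.*

Family (a) also satisfies the margin condition, so it violates only the tail condition of Theorem 3.1. Family (b) shows that Theorem 3.1 does not extend to intervals, that Theorem 3.2 needs a condition on the noise, and that Theorem 3.3 needs the lower bound on $\|x^*\|$. Family (c) shows that one non-Gaussian coordinate breaks Theorem 3.3.

## 4 The estimation algorithm

We describe the algorithm for Theorems 3.1 and 3.2. The changes needed for Theorem 3.3 appear in Section 5.4 and Appendix D. All tuning parameters are fixed in the proofs.

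**Smoothing (Theorem 3.1 only).** Replace each $y_i$ by $y_i-\xi_i$, with independent $\xi_i\sim\mathrm{Unif}[0,1/K]$. Discard the sample if the new response is below $\tau$.

**Initialization.** On half of the samples, solve the linear program
$$\min_{x\in\mathbb R^n,\;t\in\mathbb R}\ \operatorname{avg}_i\,\ell(y_i-A_i^Tx-t)+\nu(\|x\|_1+|t|), \tag{2}$$
where $\nu=\Theta(1/\sqrt k)$. Let $x^{(0)}$ be the $x$-part of a solution. In case (L), the loss $\ell$ is a piecewise linear approximation of $e^{\lambda z}/\lambda-z$ for a large constant $\lambda$. Otherwise $\ell(z)=|z|$.

**The swap score.** Given $x$ and two samples $(a_1,y_1),(a_2,y_2)$, let $r_i=y_i-a_i^Tx$ and
$$V_x=(a_1-a_2)\,\chi\,F(r_1,r_2)\,\mathbf 1\{a_1^Tx+r_2\in S,\ a_2^Tx+r_1\in S\}. \tag{3}$$
For Theorem 3.2, take $F(r,r')=\operatorname{sign}(r-r')$ and $\chi=1$. For Theorem 3.1, take $S=[\tau,\infty)$ and $F(r,r')=\varphi(r)\psi(r')-\varphi(r')\psi(r)$, with the following choices.

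- In case (L), $\varphi(r)=e^{\lambda\min(r,\Lambda)}$ with $\lambda$ large, $\psi=1$, and $\chi=1$.
- In case (H), $\varphi(r)=1/(1+e^{-r})$, $\psi(r)=e^{\lambda\min(r_+,\Lambda)}$ with $\lambda$ small, and $\chi=\mathbf 1\{\tau-\min_ia_i^Tx\le2B\}$.

**Updates.** For $t=1,\dots,N$, let $\hat V_t$ be the average of $V_{x^{(t-1)}}$ over $m_t$ fresh pairs, and set
$$x^{(t)}=\mathcal H_s\big(x^{(t-1)}+\gamma\hat V_t\big). \tag{4}$$
Here $s=O(k)$, the step size $\gamma$ is constant, and $m_t$ grows geometrically. The output is $x^{(N)}$.

## 5 Outline of the analysis

This section states the main lemmas and derives Theorems 3.1–3.3 from them. "With high probability" means with probability at least $1-e^{-cm}$, provided $m\ge Ck\log(en/k)$. When $m\ge Ck_\beta$, a bounded number of such events all hold with probability at least $1-\beta/2$.

### 5.1 Convergence of the updates

**Definition 5.1.** A *score* is a random vector $V_x$ computed in polynomial time from $x$ and at most two samples. It is *valid at radius $R$* if there are constants $0<\mu\le L$ such that the following hold whenever $h=x^*-x$ has norm at most $R$:

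- (S1) $V_x$ is $L$-sub-Gaussian;
- (S2) $\|\mathbb E_SV_x\|\le L\|h\|$;
- (S3) $h^T\mathbb E_SV_x\ge\mu\|h\|^2$.

**Proposition 5.2.** *Suppose that a score is valid at a constant radius $R$, that $\|x^{(0)}-x^*\|\le R$, and that $m\ge Ck_\beta$. Then the updates (4), using at most $m/2$ samples, give $\|x^{(N)}-x^*\|\le C\sqrt{k_\beta/m}$ with probability at least $1-\beta/2$.*

The proof is in Appendix A. It remains to find, in each setting, an initial point and a score whose radii match.

### 5.2 Initialization

The next two lemmas are proved in Appendix B.

**Lemma 5.3.** *Under Assumptions 1–3, there is a constant $R_0\ge1$ such that Program (2) with $\ell(z)=|z|$ gives $\|x^{(0)}-x^*\|\le R_0$ with high probability.*

**Lemma 5.4.** *Suppose that $S=[\tau,\infty)$ and that Assumptions 1–3 and (L) hold. For every constant $R>0$, there is a convex piecewise linear loss $\ell$ for which Program (2) gives $\|x^{(0)}-x^*\|\le R$ with high probability.*

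The loss in Lemma 5.4 approximates the LINEX loss [28]. Its use here is related to "identification at infinity" [5], but we do not need covariates that escape truncation. For a Gaussian design we use a different method, analyzed in Appendix D.

**Lemma 5.5.** *Suppose that $\mathcal D=N(0,I)$, that Assumptions 1 and 3 hold, and that $1\le\|x^*\|\le C_1$ for a constant $C_1$. For every constant $R>0$, one can compute in polynomial time a point that is within $R$ of $x^*$ with high probability.*

### 5.3 Valid scores

Call the noise *regular* if it has a density $g\le K$ with $\int|g(u+t)-g(u)|\,du\le2K|t|$ for all $t$. Every unimodal density bounded by $K$ is regular. Smoothing makes any noise regular while preserving the model exactly.

**Lemma 5.6.** *In the setting of Theorem 3.1, the samples kept by the smoothing step follow the model with set $[\tau,\infty)$ and regular noise. Assumptions 1–3 and the condition (L) or (H) hold for this model, with new constants. With high probability, at least $\alpha m/2$ samples are kept.*

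*Proof.* The event $y-\xi\ge\tau$ implies $y\in S$. So a kept sample has the law of $(a,y-\xi)$ conditioned on $y-\xi\ge\tau$. The density of $\eta-\xi$ is an average of translates of a uniform density of height $K$, so it is regular.

The event $y-\xi\ge\tau$ contains the event $y\ge\tau+1/K$. It therefore has probability at least $\alpha$, and the conditional variance of $a^Tv$ is at least $\alpha/K^2$. The tail bounds shift by at most $1$. The last claim is a Chernoff bound. ∎

The next lemma is the core of the paper. It is proved in Appendix C.

**Lemma 5.7.** *Under Assumptions 1–3, the parameters of the swap score can be chosen so that it is valid:*

- *(a) at some constant radius, if $S=[\tau,\infty)$ and the noise is regular and satisfies (L);*
- *(b) at any given constant radius, if $S=[\tau,\infty)$ and the noise is regular and satisfies (H);*
- *(c) at any given constant radius, under the hypotheses of Theorem 3.2.*

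For a Gaussian design, we can swap the observed covariate with a simulated one. Appendix D proves the following.

**Lemma 5.8.** *Suppose that $\mathcal D=N(0,I)$, that Assumptions 1 and 3 hold, and that $\|x^*\|\ge2$. Suppose that $\eta=\eta_0+\sigma Z$, with $Z$ independent of $\eta_0$ and $\sigma\in[1/2,2]$. Then there is a score that is valid at a constant radius $R_1\le1/2$.*

### 5.4 Proofs of the recovery theorems

**Proof of Theorem 3.1.** Apply Lemma 5.6. In case (L), Lemma 5.7(a) gives a score valid at some constant radius, and Lemma 5.4 gives an initial point within that radius. In case (H), Lemma 5.3 gives an initial point within $R_0$, and Lemma 5.7(b) gives a score valid at radius $R_0$. Proposition 5.2 yields (1) in both cases. ∎

**Proof of Theorem 3.2.** Combine Lemma 5.3, Lemma 5.7(c) and Proposition 5.2. ∎

**Proof of Theorem 3.3.** Assumption 2 holds with a constant depending on $\alpha$, because the observed $a^Tv$ has density at most $1/\alpha$. After rescaling $y$ and $S$ by a constant, assume $\|x^*\|\ge4$. Let $R_1$ be the radius of Lemma 5.8 for the tail bound $T'(u)=T(u/2)+\Pr[|Z|>u/4]$.

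Suppose first that we have a point $x^{(0)}$ within $R_1$ of $x^*$. Put $\theta=1/\|x^{(0)}\|\le2/7$. Replace the covariate of each fresh sample by
$$\tilde a=\sqrt{1-\theta^2}\,a+\theta a',\qquad a'\sim N(0,I)\text{ independent}.$$
Before truncation, $\tilde a\sim N(0,I)$, and $a-\sqrt{1-\theta^2}\,\tilde a\sim N(0,\theta^2I)$ is independent of $\tilde a$. So $(\tilde a,y)$ follows the model with parameter $\sqrt{1-\theta^2}\,x^*$ and noise $\eta+\theta\|x^*\|Z$.

The new parameter has norm at least $2$, and $\theta\|x^*\|\in[1/2,2]$. The new noise obeys the bound $T'$. Hence Lemma 5.8 applies. We run the updates from $\sqrt{1-\theta^2}\,x^{(0)}$ and divide the output by $\sqrt{1-\theta^2}$. Proposition 5.2 gives (1).

To find $x^{(0)}$, let $\bar x$ be the point from Lemma 5.3 and put $\sigma_1=R_0/R_1\ge1$. There are two cases.

- If $\|\bar x\|\ge4\sigma_1+R_0$, divide $y$ and $S$ by $\sigma_1$. The noise still obeys $T$. The parameter $x^*/\sigma_1$ has norm at least $4$ and lies within $R_1$ of $\bar x/\sigma_1$. Apply the argument above to the rescaled problem, and scale back.
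- Otherwise $\|x^*\|\le4\sigma_1+2R_0$, and Lemma 5.5 supplies $x^{(0)}$. ∎

Theorem 3.4 is proved in Appendix E.

## References

[1] A. Arabmazar and P. Schmidt. An investigation of the robustness of the Tobit estimator to non-normality. *Econometrica*, 1982.

[2] P. K. Bhattacharya, H. Chernoff and S. S. Yang. Nonparametric estimation of the slope of a truncated regression. *Annals of Statistics*, 1983.

[3] D. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.

[4] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.

[5] G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 1986.

[6] S. Chen and X. Zhou. Semiparametric estimation of a truncated regression model. *Journal of Econometrics*, 2012.

[7] S. Cosslett. Efficient semiparametric estimation of censored and truncated regressions via a smoothed self-consistency equation. *Econometrica*, 2004.

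[8] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Computationally and statistically efficient truncated regression. *COLT*, 2019.

[9] C. Daskalakis, D. Rohatgi and M. Zampetakis. Truncated linear regression in high dimensions. *NeurIPS*, 2020.

[10] C. Daskalakis, P. Stefanou, R. Yao and M. Zampetakis. Efficient truncated linear regression with unknown noise variance. *NeurIPS*, 2021.

[11] J. Hausman and D. Wise. Social experimentation, truncated distributions, and efficient estimation. *Econometrica*, 1977.

[12] B. Honoré and J. Powell. Pairwise difference estimators of censored and truncated regression models. *Journal of Econometrics*, 1994.

[13] P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

[14] S. Khan and A. Lewbel. Weighted and two-stage least squares estimation of semiparametric truncated regression models. *Econometric Theory*, 2007.

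[15] A. Kouridakis, A. Mehrotra, A. Kalavasis and C. Caramanis. Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534, 2026.

[16] T. L. Lai and Z. Ying. Rank regression methods for left-truncated and right-censored data. *Annals of Statistics*, 1991.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] J. Lee, A. Mehrotra and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *FOCS*, 2024.

[19] Y. Ning, T. Zhao and H. Liu. A likelihood ratio framework for high-dimensional semiparametric regression. *Annals of Statistics*, 2017.

[20] J. Powell. Symmetrically trimmed least squares estimation for Tobit models. *Econometrica*, 1986.

[21] G. Raskutti, M. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 2011.

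[22] J. Shen and P. Li. A tight bound of hard thresholding. *Journal of Machine Learning Research*, 2018.

[23] M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

[24] J. Tobin. Estimation of relationships for limited dependent variables. *Econometrica*, 1958.

[25] A. Vári-Kakas and M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.

[26] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[27] Z. Ying, W. Yu, Z. Zhao and M. Zheng. Regression analysis of doubly truncated data. *Journal of the American Statistical Association*, 2020.

[28] A. Zellner. Bayesian estimation and prediction using asymmetric loss functions. *Journal of the American Statistical Association*, 1986.

## A Convergence of the updates

We use two standard facts [26]. First, an average of $m$ independent centered $L$-sub-Gaussian vectors is $O(L/\sqrt m)$-sub-Gaussian. Second, if $V\in\mathbb R^n$ is $L$-sub-Gaussian and $s\le n$, then
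$$\mathbb E\exp\big(\|V\|_{(s)}^2/(4L^2)\big)\le2(5en/s)^s. \tag{5}$$
The second fact follows by summing over a $1/2$-net of the unit sphere in each $s$-dimensional coordinate subspace.

The idea of thresholding at a level $s\gg k$, and bounds like the next one, come from [13, 22].

**Lemma A.1.** *Let $x$ be $k$-sparse and let $s\ge k$. For every $z$ there is a set $I$ of at most $2s$ coordinates such that*
$$\|\mathcal H_s(z)-x\|\le(1+\sqrt{k/s})\,\|(z-x)_I\|.$$

*Proof.* Let $U$ be the support of $x$, let $I_0$ be the set of kept coordinates, and put $I=I_0\cup U$. Then $\mathcal H_s(z)-x=(z-x)_I-z_{U\setminus I_0}$. Let $j=|U\setminus I_0|\le k$; we may assume $j\ge1$. The set $I_0\setminus U$ has at least $s-k+j$ elements. Each entry of $z$ there is at least as large in magnitude as each entry in $U\setminus I_0$. Hence
$$\|z_{U\setminus I_0}\|^2\le\frac{j}{s-k+j}\|z_{I_0\setminus U}\|^2\le\frac ks\|(z-x)_I\|^2.\qquad∎$$

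**Proof of Proposition 5.2.** Set
$$\epsilon=\frac{\mu^2}{4L^2},\qquad\rho=1-\epsilon,\qquad\gamma=\frac{\mu}{L^2},\qquad s=\min\{n,\lceil k/\epsilon^2\rceil\}.$$
Let $N$ be the least integer with $\rho^N\le\sqrt{k_\beta/m}$, and let $m_t=\lfloor\epsilon\rho^{N-t}m/4\rfloor$. The batches contain at most $m/4$ pairs in total. Since $\rho^{N-t}m\ge\sqrt{k_\beta m}$ is large, we have $m_t\ge c\rho^{N-t}m$.

If $\|h\|\le R$, then (S2) and (S3) give
$$\|h-\gamma\mathbb E_SV_x\|^2\le(1-\mu^2/L^2)\|h\|^2\le(1-2\epsilon)^2\|h\|^2.$$
Let $d_t=\|x^{(t)}-x^*\|$ and $j=N-t$. Condition on the earlier batches, and suppose that $d_{t-1}\le R$. By (S1) and (5), except with probability $2^{-j-2}\beta$,
$$\|\hat V_t-\mathbb E_SV_{x^{(t-1)}}\|_{(2s)}\le C\sqrt{(k_\beta+j)/m_t}.$$
By Lemma A.1, thresholding costs a factor of at most $1+\epsilon$. (If $s=n$, it does nothing.) Therefore
$$d_t\le\rho\,d_{t-1}+C\sqrt{\frac{(1+j)k_\beta}{\rho^jm}}.$$
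The last term is at most $C\sqrt N(k_\beta/m)^{1/4}$, and $N=O(\log(m/k_\beta))$. So it is at most $\epsilon R$ once $m/k_\beta$ exceeds a large constant. By induction, all iterates stay within distance $R$ of $x^*$. Unrolling the recursion gives
$$d_N\le\rho^NR+C\sqrt{k_\beta/m}\,\sum_{j\ge0}\rho^{j/2}\sqrt{1+j}\le C\sqrt{k_\beta/m}.$$
The failure probabilities sum to at most $\beta/2$. ∎

## B Analysis of the initial program

Write $\bar a=(a,1)$. For $h=(h',h_0)\in\mathbb R^{n+1}$, Assumption 2 gives
$$\mathbb E_S(\bar a^Th)^2\ge\|h'\|^2/K^2+\big((\mathbb E_Sa)^Th'+h_0\big)^2\ge c\|h\|^2,$$
since $\|\mathbb E_Sa\|\le C$. The fourth moment is at most $C\|h\|^4$. By Hölder's inequality there is a constant $\kappa>0$ with
$$\mathbb E_S|\bar a^Th|\ge\kappa\|h\|. \tag{6}$$

**Lemma B.1.** *Let $\ell$ be convex, bounded below and $C$-Lipschitz. Let $t^*\in\mathbb R$, and define*
$$\mathcal L(h)=\mathbb E_S\big[\ell(\eta-t^*-\bar a^Th)-\ell(\eta-t^*)\big].$$
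*Suppose that $\mathcal L(h)\ge\zeta$ whenever $\|h\|=R$, for constants $\zeta,R>0$. Take $\nu=\zeta/(4R\sqrt{k+1})$. Then with high probability every solution of Program (2) is within $R$ of $(x^*,t^*)$.*

*Proof.* Put $s=k+1$ and $w^*=(x^*,t^*)$. For a large constant $C_0$, let
$$\mathcal K=\{h:\|h\|\le R,\ \|h\|_1\le C_0R\sqrt s\}.$$
Let $\hat{\mathcal L}$ be the empirical version of $\mathcal L$, and let $X=\sup_{\mathcal K}|\hat{\mathcal L}-\mathcal L|$.

Suppose that $X\le\zeta/2$. We compare the objective at $w^*+h$ with the objective at $w^*$, for $h$ on the boundary of $\mathcal K$.

- If $\|h\|=R$, the penalty falls by at most $\nu\sqrt sR=\zeta/4$. So the objective rises by at least $\zeta/4$.
- If $\|h\|_1=C_0R\sqrt s$, the penalty rises by at least $\nu(\|h\|_1-2\sqrt sR)=(C_0-2)\zeta/4$. The loss falls by at most $CR+\zeta/2$. So the objective rises if $C_0$ is large.

By convexity, every solution then lies in $w^*+\mathcal K$.

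It remains to bound $X$. Let $V=\operatorname{avg}_i\varepsilon_i(A_i,1)$, with independent uniform signs $\varepsilon_i$. For $h\in\mathcal K$,
$$|V^Th|\le\|V\|_{(s)}\big(\|h\|+\|h\|_1/\sqrt s\big)\le C\|V\|_{(s)}.$$
Symmetrization and the contraction principle [17, Theorem 4.12] give $\mathbb E\Phi(X)\le\mathbb E\Phi(C\|V\|_{(s)})$ for every convex increasing $\Phi$. Take $\Phi(u)=e^{cmu^2}$. By (5) and Markov's inequality, $X>\zeta/2$ has probability at most $\exp(Ck\log(en/k)-cm)$. ∎

**Proof of Lemma 5.3.** Take $t^*=0$ and write $d=\bar a^Th$. For any $B>0$,
$$|\eta-d|-|\eta|\ge|d|-2\min(|\eta|,|d|)\ge|d|-2B-2|d|\mathbf 1\{|\eta|>B\}.$$
By (6) and Cauchy–Schwarz, $\mathcal L(h)\ge(\kappa-C\sqrt{T(B)})\|h\|-2B$. Choose $B$ so that the coefficient of $\|h\|$ is at least $\kappa/2$. Then $\mathcal L\ge1$ on a sphere of constant radius $R_0\ge1$, and Lemma B.1 applies. ∎

**Proof of Lemma 5.4.** Let $\lambda=2/(\alpha\kappa R)$. Put $t^*=\lambda^{-1}\log\mathbb Ee^{\lambda\eta}$ and $\eta^\circ=\eta-t^*$, so that $\mathbb Ee^{\lambda\eta^\circ}=1$. Define
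$$W(a)=\mathbb E_S[e^{\lambda\eta^\circ}\mid a].$$
Given $a$, truncation conditions $\eta$ on an upper tail, which can only raise the mean of an increasing function. So $W\ge1$. On the other hand, $\mathbb E_SW=\mathbb E_Se^{\lambda\eta^\circ}\le1/\alpha$.

Consider first the loss $\ell_\infty(z)=e^{\lambda z}/\lambda-z$, and let $\mathcal L_\infty$ be the corresponding function $\mathcal L$. For $\|h\|=R$ and $d=\bar a^Th$,
$$\mathcal L_\infty(h)=\mathbb E_S\Big[\frac{We^{-\lambda d}-W}{\lambda}+d\Big]\ge\mathbb E_S\Big[\frac{e^{-\lambda d}}{\lambda}+d\Big]-\frac1{\alpha\lambda}\ge\mathbb E_S|d|-\frac1{\alpha\lambda}\ge\frac{\kappa R}2.$$
Here we used $e^{-z}+z\ge|z|$ and then (6).

For an integer $N_0\ge2$, define $\ell$ by $\ell(0)=0$ and
$$\ell'(z)=N_0^{-1}\big\lfloor N_0\min(e^{\lambda z},N_0)\big\rfloor-1.$$
This loss is convex, bounded below and $N_0$-Lipschitz, and it has finitely many linear pieces. Moreover $|\ell'(z)-\ell_\infty'(z)|\le(1+e^{2\lambda z})/N_0$. Hence
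$$|\mathcal L(h)-\mathcal L_\infty(h)|\le\frac1{\alpha N_0}\mathbb E\Big[|d|\big(1+e^{2\lambda\eta^\circ+2\lambda|d|}\big)\Big]\le\frac C{N_0}.$$
The last step uses the independence of $a$ and $\eta$, the bound $\mathbb Ee^{2\lambda\eta}\le C$ from (L), and the bound $t^*\ge-C$ from Assumption 3. Take $N_0$ to be a large constant and apply Lemma B.1 with $\zeta=\kappa R/4$. ∎

## C Validity of the swap score

### C.1 The mean of the score

The noise is regular in all three parts of Lemma 5.7, and $F$ is bounded and antisymmetric. Condition (S1) follows from the boundedness of $F$.

Fix $x$, and let $a_1,a_2\sim\mathcal D$ be independent. Put
$$h=x^*-x,\qquad\delta_i=a_i^Th,\qquad\Delta=\delta_1-\delta_2,\qquad J=\{r:a_1^Tx+r\in S,\ a_2^Tx+r\in S\}.$$
Before truncation, the residual $r_i=\eta_i+\delta_i$ has conditional density $g(\cdot-\delta_i)$. Both samples survive and the indicator in (3) equals one exactly when $r_1,r_2\in J$. Therefore
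$$\mathbb E_SV_x=p^{-2}\,\mathbb E[(a_1-a_2)\chi Q],\qquad Q=\iint_{J\times J}F(r,r')\,g(r-\delta_1)g(r'-\delta_2)\,dr\,dr'.$$
If we replace $\delta_1$ by $\delta_2$ in the integrand, the integral vanishes by antisymmetry. So regularity gives
$$|Q|\le2K\|F\|_\infty|\Delta|. \tag{7}$$
This proves (S2), by Cauchy–Schwarz. For (S3) it suffices to show
$$\mathbb E[\chi\Delta Q]\ge c\|h\|^2. \tag{8}$$
The product $\chi\Delta Q$ is symmetric in the two samples, so in pointwise bounds we assume $\Delta\ge0$.

Now let $S=[\tau,\infty)$. Put $b_i=\tau-a_i^Tx^*$, so that sample $i$ survives when $\eta_i\ge b_i$. Then $J=[r_0,\infty)$, where $r_0=\tau-\min_ia_i^Tx=\max_i(b_i+\delta_i)$. Put
$$u=r_0-\delta_2=\max(b_1+\Delta,\,b_2).$$
For a function $f$, write $f_i=\mathbb E_\eta[f(\eta+\delta_i)\mathbf 1\{\eta+\delta_i\ge r_0\}]$. Then
$$Q=\varphi_1\psi_2-\varphi_2\psi_1=(\varphi_1-\varphi_2)\psi_2-\varphi_2(\psi_1-\psi_2), \tag{9}$$
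$$f_1-f_2=\mathbb E_\eta\big[(f(\eta+\delta_1)-f(\eta+\delta_2))\mathbf 1\{\eta\ge u\}\big]+\mathbb E_\eta\big[f(\eta+\delta_1)\mathbf 1\{u-\Delta\le\eta<u\}\big]. \tag{10}$$
Finally, Assumptions 1 and 2 give
$$\mathbb E[\Delta^2\bar G(b_1)\bar G(b_2)]=p^2\,\mathbb E_S\Delta^2\ge\frac{2\alpha^2}{K^2}\|h\|^2,\qquad\mathbb E\Delta^2\le2K^2\|h\|^2. \tag{11}$$

### C.2 Light tails: proof of Lemma 5.7(a)

Take $\lambda=18K^5/\alpha^2$, and define $M(v)=\mathbb E[e^{\lambda\eta}\mathbf 1\{\eta\ge v\}]$. Since $\bar G$ is continuous, we can choose $u_0$ with $\bar G(u_0)=9K/\lambda\le1/2$. Put $M_0=M(u_0)$.

Assumption 3 gives $u_0\ge-C$, so $M_0\ge e^{\lambda u_0}\bar G(u_0)\ge c$. Condition (L) gives $M_0\le C$. It also gives $M(v)\le Ce^{-\lambda v}$, so we can fix a constant $\Lambda$ with $\lambda M(\Lambda-1)\le KM_0$.

Let $E$ be the event that $|\delta_1|,|\delta_2|\le1/\lambda$. On $E$, for $\eta\le\Lambda-1$,
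$$\varphi(\eta+\delta_1)-\varphi(\eta+\delta_2)=e^{\lambda(\eta+\delta_2)}(e^{\lambda\Delta}-1)\ge\tfrac13\lambda\Delta e^{\lambda\eta}.$$
Together with (10), this gives the following bounds on $E$:
$$\varphi_1-\varphi_2\ge\tfrac13\lambda\Delta\big(M(u)-M(\Lambda-1)\big),\qquad\varphi_2\le3M(u),\qquad\psi_2=\bar G(u),\qquad\psi_1-\psi_2\le K\Delta.$$
Substituting in (9),
$$Q\ge\Delta\Big[\tfrac\lambda3M(u)\big(\bar G(u)-\bar G(u_0)\big)-KM_0\Big].$$

The first term in the brackets is negative for heavily truncated pairs. The key point is that these pairs also have the smallest weights $M(u)$. Indeed, $M$ and $\bar G$ are both non-increasing, so
$$(M(u)-M_0)\big(\bar G(u)-\bar G(u_0)\big)\ge0.$$
We may therefore replace $M(u)$ by $M_0$ in the lower bound. Also $u\le\max(b_1,b_2)+2/\lambda$ on $E$, so $\bar G(u)\ge\bar G(b_1)\bar G(b_2)-2K/\lambda$. Thus, on $E$,
$$\Delta Q\ge M_0\Delta^2\Big[\tfrac\lambda3\bar G(b_1)\bar G(b_2)-5K\Big].$$
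Outside $E$, the same inequality holds up to an error of $C\Delta^2$, by (7). Take expectations, and use (11) and Cauchy–Schwarz:
$$\mathbb E[\Delta Q]\ge M_0(12K^3-10K^3)\|h\|^2-C\|h\|^2\Pr[E^c]^{1/2}.$$
Markov's inequality gives $\Pr[E^c]\le2\lambda^2K^2\|h\|^2$. So (8) holds whenever $\|h\|$ is below a small constant. ∎

### C.3 Heavy tails: proof of Lemma 5.7(b)

Let $\|h\|\le R$. We choose $B$, then $\lambda$, then $\Lambda$.

Let $E$ be the event that $b_1,b_2\le B$ and $|\delta_1|,|\delta_2|\le B$. A surviving sample has $\eta_i\ge b_i$, so
$$\Pr\nolimits_S[E^c]\le\frac2\alpha\big(T(B)+K^2R^2/B^2\big).$$
For a large constant $B\ge1$, Cauchy–Schwarz and (11) then give
$$\mathbb E[\Delta^2\mathbf 1_E]\ge p^2\,\mathbb E_S[\Delta^2\mathbf 1_E]\ge\alpha^2\|h\|^2/K^2. \tag{12}$$

Let $\lambda\le1/B$, and put $M=\mathbb E\psi(\eta)\ge e^{\lambda\Lambda}\omega(\Lambda)$. By (H), for any such $\lambda$ we can fix a constant $\Lambda$ with
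$$M\ge\max\{e^2K/\lambda,\ 2e^3\}.$$
Note that $\psi$ is non-decreasing, $\log\psi$ is $\lambda$-Lipschitz, and $\psi(r)\le e^{\lambda r_+}$.

*The negative term of (9).* Suppose that $\chi=1$, which means $r_0\le2B$. Put $D=|\delta_1|+|\delta_2|$, and apply (10) to $\psi$. The first expectation is at most $\lambda\Delta\,\mathbb E_\eta\psi(\eta+\delta_1)\le\lambda\Delta e^DM$. In the second we have $\eta+\delta_1\le r_0+\Delta\le2B+D$, so it is at most $K\Delta e^{2+D}$. Since $0\le\varphi_2\le1$,
$$\varphi_2(\psi_1-\psi_2)\le2\lambda M\Delta e^D.$$

*The positive term of (9).* By (10), this term is always non-negative. On $E$ we have $\chi=1$ and $u\le3B$, so
$$\psi_2\ge e^{-\lambda B}\,\mathbb E[\psi(\eta)\mathbf 1\{\eta\ge3B\}]\ge(M-e^3)/e\ge M/6.$$
Condition (H) forces $\omega(3B)>0$. Choose $U$ with $T(U)\le\omega(3B)/2$. Restricting (10) to $3B<\eta\le U$ gives $\varphi_1-\varphi_2\ge c_1\Delta$ on $E$, where
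$$c_1=\tfrac12\omega(3B)\min_{|z|\le U+B}\varphi'(z)>0.$$

Combining the two terms with (12),
$$\mathbb E[\chi\Delta Q]\ge M\Big(\frac{c_1\alpha^2}{6K^2}\|h\|^2-2\lambda\,\mathbb E[\Delta^2e^D]\Big).$$
Sub-Gaussianity gives $\mathbb E[\Delta^2e^D]\le C_2\|h\|^2$. Neither $c_1$ nor $C_2$ depends on $\lambda$ or $\Lambda$. Taking $\lambda$ to be a small constant proves (8). ∎

### C.4 Log-concave noise: proof of Lemma 5.7(c)

Here
$$Q=\iint_{r,r'\in J,\ r>r'}\big[g(r-\delta_1)g(r'-\delta_2)-g(r'-\delta_1)g(r-\delta_2)\big]\,dr\,dr'.$$
The logarithm of the ratio of the two products is
$$\int_{\delta_2}^{\delta_1}\int_{r'}^{r}(-\log g)''(t-t')\,dt\,dt'\ge0.$$
So the integrand is non-negative; this is the classical use of log-concavity [12]. We need a lower bound that is uniform in $S$.

Let $\|h\|\le R$, and choose a constant $B\ge1$ with $\Pr[|\eta|>B]+\Pr[|a^Th|>B]\le\alpha/2$. If $|\delta_i|\le B$ and $|r|,|r'|\le2B$, the integrand is at least $\omega(3B)^3\Delta(r-r')$. Let $r,r'$ now be independent and uniform on $[-2B,2B]$, and define
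$$f(a,r)=\mathbf 1\{|a^Th|\le B,\ a^Tx+r\in S\},\qquad Y=f(a_1,r)f(a_1,r')f(a_2,r)f(a_2,r').$$
We have shown that $\mathbb E[\Delta Q]\ge c\,\mathbb E[\Delta^2|r-r'|\,Y]$.

Since $g\le K$,
$$\alpha/2\le\Pr[y\in S,\ |\eta|\le B,\ |a^Th|\le B]\le4BK\,\mathbb Ef(a,r).$$
So $\mathbb Ef\ge q:=\alpha/(8BK)$. Two applications of Cauchy–Schwarz give
$$\mathbb EY=\mathbb E_{r,r'}\big(\mathbb E_af(a,r)f(a,r')\big)^2\ge\big(\mathbb E_a(\mathbb E_rf(a,r))^2\big)^2\ge q^4.$$
Put $t=q^4/(6K)$ and assume $h\ne0$. The density bounds give $\Pr[|\Delta|\le t\|h\|]\le2Kt$ and $\Pr[|r-r'|\le t]\le t$. So with probability at least $q^4/2$, we have $Y=1$ and neither of these events occurs. Hence $\mathbb E[\Delta^2|r-r'|Y]\ge t^3q^4\|h\|^2/2$, which proves (8). ∎

## D Gaussian designs

### D.1 Proof of Lemma 5.5

The use of Gaussian integration by parts to find a regression direction goes back to Brillinger [3]. We must choose the weight function so that it works for all noise distributions at once and also reveals $\|x^*\|$.

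Let $\phi$ be the standard normal density, and put $y^\circ=\eta+\sqrt{\|x^*\|^2-1}\,Z'$. Before truncation, $y$ has the law of $y^\circ+Z$. For any bounded $W$ supported in $S$,
$$p\,\mathbb E_SW(y)=\mathbb E(W*\phi)(y^\circ),\qquad p\,\mathbb E_S[W(y)a]=x^*\,\mathbb E(W*\phi')(y^\circ). \tag{13}$$
The second identity follows from $\mathbb E[W(y)a]=x^*\,\mathbb EW'(y)$ for smooth $W$, and then by approximation.

Fix a small constant $\epsilon>0$. Choose $B$ with $\Pr[|y|>B]\le\alpha/2$ and $\Pr[|y^\circ|>B]\le\epsilon$. The density of $y$ is at most $1/2$, so $S_B=S\cap[-B,B]$ has Lebesgue measure at least $\alpha$. Fix a Lipschitz, compactly supported $f:\mathbb R\to[0,1]$ that equals $1$ on $[-B,B]$.

**Claim.** *There is a finite list of polynomials, depending only on $B,\alpha,\epsilon$ and $f$, with the following property. For each $\vartheta\in\{\phi,\phi'\}$ and each measurable $w:[-B,B]\to[0,1]$ with $\int w\ge\alpha$, some $P$ in the list satisfies $\|(Pw)*\vartheta-f\|_\infty<\epsilon$.*

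*Proof.* Fix $w$ and $\vartheta$. We first show that the functions $(Pw)*\vartheta$ are dense in $C_0(\mathbb R)$. Suppose that a finite signed measure $\pi$ annihilates all of them. Put $\Psi(t)=\int\vartheta(z-t)\,d\pi(z)$. Then $\int Pw\Psi=0$ for every polynomial $P$, so $w\Psi=0$ almost everywhere. The function $\Psi$ is real analytic and vanishes on a set of positive measure, so $\Psi\equiv0$. The Fourier transform of $\vartheta$ vanishes at most at the origin, and that of $\pi$ is continuous. Hence $\pi=0$. Density follows from the Hahn–Banach theorem.

Thus every admissible $w$ has a suitable polynomial. The admissible functions $w$ form a weakly compact subset of $L^2[-B,B]$. For fixed $P$, the map $w\mapsto(Pw)*\vartheta$ is a compact operator into $C_0(\mathbb R)$, by the Arzelà–Ascoli theorem. It is therefore weak-to-norm continuous on bounded sets. So each $P$ works on a relatively weakly open set, and a finite subcover gives the list. ∎

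Apply the claim with $w=\mathbf 1_{S_B}$. For $P$ in the list, the function $(Pw)*\vartheta-f$ is $C$-Lipschitz and has magnitude below $\epsilon/2$ outside a constant interval. Its supremum norm is therefore determined within $\epsilon/2$ by its values at a constant number of points. With high probability, we can estimate all these values within $\epsilon/2$ by querying $S$ at $m$ uniform points of $[-B,B]$.

Selecting the best polynomial for each $\vartheta$ gives functions $W_0,W_1$, supported in $S$ and bounded by a constant, such that
$$\|W_0*\phi-f\|_\infty\le3\epsilon,\qquad\|W_1*\phi'-f\|_\infty\le3\epsilon.$$
By (13), $p\,\mathbb E_SW_0(y)=1\pm4\epsilon$ and $p\,\mathbb E_S[W_1(y)a]=(1\pm4\epsilon)x^*$. We output
$$x^{(0)}=\frac{\mathcal H_k\big(\operatorname{avg}_iW_1(y_i)A_i\big)}{\operatorname{avg}_iW_0(y_i)}.$$
By (5) and Lemma A.1, the numerator is within $\epsilon$ of the $k$-sparse vector $\mathbb E_S[W_1(y)a]$ with high probability. By Hoeffding's inequality, the denominator is within $\epsilon$ of its mean with high probability. Since $p\le1$, the error is at most an absolute constant times $\epsilon C_1$. This is at most $R$ for small $\epsilon$. ∎

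### D.2 Proof of Lemma 5.8

The noise density satisfies $|g'|,|g''|\le C$. Choose $B\ge1$ with $T(B)\le\alpha/4$. Let $\varphi(r)=r$ on $[-B,B]$, and let $\varphi$ return linearly to zero at $\pm2B$ and vanish beyond. Then
$$-\int\varphi g'=\mathbb E\varphi'(\eta)\in[1/2,1]. \tag{14}$$

Fix $x$ with $\|h\|\le1$. For independent $a,a'\sim N(0,I)$ and $|r|\le2B$, define
$$I_r=\mathbf 1\{a^Tx+r\in S,\ a'^Tx+r\in S\},\qquad\Gamma(r)=\mathbb E\big[(a-a')(a-a')^TI_r\big].$$

*A lower bound on $\Gamma$.* Since $\Pr[y\in S,\ |\eta|\le B]\ge3\alpha/4$, some $u\in[-B,B]$ has $\Pr[a^Tx^*+u\in S]\ge3\alpha/4$. By Chebyshev's inequality, the part of $S$ within $2\|x^*\|/\sqrt\alpha$ of $u$ has mass at least $\alpha/2$ under $N(u,\|x^*\|^2)$. Its Lebesgue measure is therefore at least $\alpha\|x^*\|$.

Because $\|x^*\|\ge2$ and $\|h\|\le1$, the density of $N(r,\|x\|^2)$ on this set is at least $c/\|x^*\|$. Hence $\mathbb EI_r\ge c$. For every unit vector $v$, the variable $v^T(a-a')$ has density at most $1$. It follows that $\Gamma(r)\succeq\gamma_0I$ for a constant $\gamma_0>0$.

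*Estimating $\Gamma$.* Let $\Pi$ be the orthogonal projection onto the span of $x$. Then $\Gamma(r)=\gamma_\parallel\Pi+\gamma_\perp(I-\Pi)$, where
$$\gamma_\parallel=\mathbb E[(Z-Z')^2I'],\qquad\gamma_\perp=2\,\mathbb EI',\qquad I'=\mathbf 1\{\|x\|Z+r\in S,\ \|x\|Z'+r\in S\}.$$
Estimate both numbers from $N_0$ fresh Gaussian pairs, and raise any estimate below $\gamma_0$ to $\gamma_0$. The resulting matrix $\hat\Gamma(r)$ satisfies, in operator norm,
$$\|\hat\Gamma(r)^{-1}\|\le1/\gamma_0,\qquad\big\|\mathbb E[\hat\Gamma(r)^{-1}]\Gamma(r)-I\big\|\le C/\sqrt{N_0}. \tag{15}$$

*The score.* Given one sample $(a,y)$, put $r=y-a^Tx$, draw $a'\sim N(0,I)$, and set
$$V_x=\varphi(r)\,\hat\Gamma(r)^{-1}(a-a')\,\mathbf 1\{a'^Tx+r\in S\}.$$
This is a combination of $\Pi(a-a')$ and $(I-\Pi)(a-a')$ with bounded coefficients, so (S1) holds. Its mean satisfies
$$p\,\mathbb E_SV_x=\int\varphi(r)\,\mathbb E[\hat\Gamma(r)^{-1}]\;\mathbb E\big[(a-a')I_r\,g(r-a^Th)\big]\,dr.$$
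Expand $g(r-a^Th)=g(r)-g'(r)a^Th+O((a^Th)^2)$. By the symmetry between $a$ and $a'$, the first term contributes zero to the last expectation, and the second contributes $-\frac12g'(r)\Gamma(r)h$. The remainder contributes a vector of norm $O(\|h\|^2)$, as one sees by testing against unit vectors. With (14) and (15), this gives
$$\Big\|p\,\mathbb E_SV_x-\tfrac12\mathbb E[\varphi'(\eta)]\,h\Big\|\le C\big(N_0^{-1/2}+\|h\|\big)\|h\|.$$
Take $N_0$ large and $R_1$ small, so that the right side is at most $\|h\|/8$ for $\|h\|\le R_1$. Then (S2) holds, and (S3) holds with $\mu=1/8$. ∎

## E Proof of computational hardness

This section proves Theorem 3.4. CLWE was used in a related way by Song, Zadik and Bruna [23] for periodic link functions. Here the regression function is linear, and the periodicity is in the noise.

**The instances.** Let $N=\lceil\sqrt n\log n\rceil$ and $v^*=\sqrt n\,w/N$, so that $\|v^*\|\le1/\log n$. Let $\varrho$ be the density of $Z/10\bmod1$, extended periodically to $\mathbb R$. Writing $\phi_n$ for the standard normal density on $\mathbb R^n$, a CLWE sample has density $\phi_n(a)\varrho(z-Na^Tv^*)$. The three families are as follows.

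- (a) Take $x^*=v^*$, design $N(-v^*,I)$, and $g(u)\propto e^{-u}\varrho(Nu)\mathbf 1\{u\ge-1\}$.
- (b) Take $x^*=v^*$, design $N(0,I)$, and $g(u)=\frac15\varrho(Nu)\mathbf 1\{-2\le u\le3\}$.
- (c) Take the noise from (b), add a covariate $a_0\sim\mathrm{Unif}[-1,1]$, and let $x^*=(1,v^*)$.

In every family, $|a^Tv^*|\le1$ except with probability $e^{-\Omega(\log^2n)}$. The survival probability is $1/5-o(1)$ in (b) and (c). In (a), even $[1,\infty)$ has probability at least $e^{-3}-o(1)$. The designs are sub-Gaussian with bounded marginal densities. So Assumptions 1–3 hold with absolute constants.

**Simulating the samples.** Let $(a,z)$ be a CLWE sample.

For (b), draw $j$ uniformly from $\{0,\dots,N-1\}$ and put $y=(z+j)/N$. The pair $(a,y)$ has density $\phi_n(a)\varrho(N(y-a^Tv^*))$ on $0\le y\le1$.

For (c), first draw $a_0$ and replace $z$ by $z+Na_0\bmod1$. Then proceed as in (b).

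For (a), accept the sample with probability $e^{-z/N}$. Draw an integer $j\ge0$ with probability proportional to $e^{-j/N}$, and put $y=(z+j)/N$. On $y\ge0$, the density of $(a,y)$ is proportional to
$$\phi_n(a)\,e^{-y}\varrho\big(N(y-a^Tv^*)\big)\ \propto\ \phi_n(a+v^*)\,e^{-(y-a^Tv^*)}\varrho\big(N(y-a^Tv^*)\big).$$

In each case, the law of a truncated sample is the simulated law conditioned on the residual lying in the support of $g$. That event holds whenever $|a^Tv^*|\le1$. So the two laws differ by $e^{-\Omega(\log^2n)}$ in total variation, which is negligible for polynomially many samples.

**The distinguisher.** For any fixed $v\in\mathbb R^n$, a CLWE sample satisfies
$$\mathbb E\cos\big(2\pi(z-Na^Tv)\big)=\exp\Big(-2\pi^2\big(\tfrac1{100}+N^2\|v-v^*\|^2\big)\Big). \tag{16}$$
If $z$ is uniform and independent of $a$, this mean is zero.

Run the assumed regression algorithm on simulated samples, stopping at its time bound, to obtain an estimate $\hat v$ of $v^*$. If $\|\hat v-v^*\|\le1/n$, then (16) exceeds $1/2$ at $v=\hat v$ for large $n$. Accept if the empirical mean over $n$ fresh samples exceeds $1/4$. This test accepts CLWE samples with probability at least $2/3-o(1)$, and independent samples with probability $o(1)$. Repetition amplifies the gap.

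**Polynomially many samples suffice.** The simulation can be reversed. Set $z=Ny\bmod1$. In (c), subtract $Na_0$ modulo $1$. In (a), accept with probability $e^{(z-1)/N}$. Up to negligible error, this turns truncated samples into CLWE samples.

Now maximize the empirical version of (16) over an $n^{-3}$-net of the unit ball, which has $e^{O(n\log n)}$ points. The value of (16) at the net point nearest to $v^*$ exceeds its value at every point farther than $1/n$ from $v^*$ by $\Omega(1/n)$. By Hoeffding's inequality and a union bound, $O(n^3\log n)$ samples place the maximizer within $1/n$ of $v^*$ with probability $1-o(1)$. ∎
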